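# On the Dirichlet Process Prior and the Recovery of Network Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Many variables of practical interest, such as words or counts, have infinitely many states. The Dirichlet prior of a Bayesian network then becomes a product of Dirichlet processes, which still estimates the parameters consistently. We ask whether it also recovers the *structure*. We consider distributions with power-law marginals whose dependence is bounded and converges in the tails, and base measures with regular tails and bounded dependence. For given marginals, structure learning is consistent throughout this class if and only if the cross-entropy of the base measure is finite. Beyond a critical case, a variable loses *all* its edges, however strong its dependencies are. The threshold is explained by a penalty in which a Tsallis entropy replaces the number of parameters. Outside this class, even a base measure *equal* to the true distribution can fail. With this base measure, two independent variables with probabilities asymptotic to $c/(a\log^{1+\tau}a)$ are declared dependent if $0<\tau<1/2$, and independent if $1/2<\tau<1$.

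## 1 Introduction

A scoring function for network structures should find the right graph once enough data are available. With finitely many states, the Dirichlet marginal likelihood does so because it charges $\frac12\log N$ per parameter [7, 2]. With infinitely many states this argument is unavailable, as two competing graphs may both have infinitely many parameters.

Steck and Jaakkola [19] showed that vanishing hyper-parameters select the empty graph when the effective degrees of freedom are positive; see also [17, 11]. They remarked that this effect does not extend to Dirichlet processes, since a given data set then leaves most cells empty. We ask what happens when the state space is infinite and the sample *grows*, so that the contingency table always contains both well-filled and nearly empty cells. Section 3 shows that over-regularization then returns at a fixed scale parameter, and locates its threshold within a class of power-law distributions. It also shows that, outside this class, superfluous edges can persist. Section 4 works out some standard cases.

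To our knowledge, this question has not been studied. Known anomalies of Dirichlet process Bayes factors concern continuous data [1, 16]. The inconsistency results in [5, 12, 14] concern mixtures of Dirichlet priors or latent clusters. In our setting the data are discrete and complete, and the hyper-parameters are fixed. Kullback–Leibler arguments [22] let a correct model defeat an incorrect one, but do not decide between two correct models. Related tests based on Pólya trees are given in [9, 20], and the consistency proof in [9] is for trees truncated at a fixed depth.

## 2 Estimation of Parameters

Each variable $X_v$, $v\in V=\{1,\dots,n\}$, is either *finite*, with states $1,\dots,r_v$ and $r_v\ge2$, or *infinite*, with states $1,2,\dots$. The data $D$ consist of $N$ independent draws from a strictly positive distribution $\theta$. Cell counts are denoted by $N_{x_T}$ for $T\subseteq V$.

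We use the likelihood-equivalent prior of [8], with a fixed scale parameter $\alpha>0$ and a strictly positive base distribution $p$. Given a structure $m$ with parent sets $\Pi_i$, the conditional distributions of $X_i$ are independent Dirichlet processes [3] with parameters $\alpha p(\cdot,\pi_i)$. The posterior mean is

$$\bar\theta_{x_i|\pi_i}=\frac{N_{x_i,\pi_i}+\alpha p(x_i,\pi_i)}{N_{\pi_i}+\alpha p(\pi_i)}. \tag{1}$$

It converges to $\theta(x_i|\pi_i)$ for every $\theta$ and $p$ (cf. [4]). Parameter estimation thus needs no condition on the tails.

## 3 Recovery of Structure

We fix a strictly positive prior over structures. Limits of random quantities are in probability as $N\to\infty$, and $c,C,M$ are positive constants that may change from line to line.

A graph is an *I-map* if all independences it implies hold under $\theta$. It is a *perfect map* if no others hold. An I-map is *inclusion-minimal* if no I-map implies a strictly larger set of independences. If a perfect map exists, the inclusion-minimal I-maps form its equivalence class.

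For numbers $G_T$ indexed by $T\subseteq V$, we write

$$G(m)=\sum_i\big(G_{\Pi_i\cup\{i\}}-G_{\Pi_i}\big).$$

Let $m^+$ arise from $m^-$ by adding the edge $A\leftarrow B$. Let $\Pi$ be the parents of $A$ in $m^-$, and $S=\Pi\cup\{A,B\}$. Then

$$\Delta G:=G(m^+)-G(m^-)=G_S-G_{S\setminus A}-G_{S\setminus B}+G_\Pi .$$

If $K_T$ is the number of different configurations of $X_T$ in the data, $\Delta K$ equals the effective degrees of freedom of [19]. Multiplying the predictions in Eq. 1 along the data gives

$$\log p(D|m)=F(m),\qquad F_T=\sum_{x_T}\log\frac{\Gamma(N_{x_T}+\alpha p(x_T))}{\Gamma(\alpha p(x_T))}.$$

Hence $\Delta F$ is the log Bayes factor for the edge. Put

$$\ell_T=\sum_{x_T}N_{x_T}\log\theta(x_T),\qquad W_T=\sum_{x_T:\,N_{x_T}>0}\log\frac1{p(x_T)},\qquad R_T=\sum_{x_T}\rho(N\theta(x_T)),$$

where $\rho(y)=\log(1+y)+y\log(1+1/y)$. Since $\rho$ is concave and $\rho(0)=0$, $R_T$ increases with $T$.

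**Lemma 1:** *If $R_T$ is finite, then $F_T=N\log N-N+\ell_T-W_T+O_P(R_T)$.*

*Proof.* For $k\ge1$,

$$\log\frac{\Gamma(k+b)}{\Gamma(b)}=\log b+\log(k-1)!+\sum_{j=1}^{k-1}\log(1+b/j).$$

Over all cells, the last sums add up to at most $\alpha(1+\log N)$. Also $\log(k-1)!=k\log k-k+O(\log(1+k))$. With $y_x=N\theta(x)$, we obtain

$$F_T=N\log N-N+\ell_T-W_T+\sum_xN_x\log\frac{N_x}{y_x}+O\Big(\sum_x\log(1+N_x)\Big). \tag{2}$$

The first sum is nonnegative. Size-biasing and Jensen's inequality give

$$E\Big[N_x\log\frac{N_x}{y_x}\Big]=y_x\,E\log\frac{1+\mathrm{Bin}(N-1,\theta(x))}{y_x}\le y_x\log(1+1/y_x). \tag{3}$$

Likewise $E\log(1+N_x)\le\log(1+y_x)$. Markov's inequality completes the proof. ∎

### 3.1 Power-Law Tails

Let $\theta_v$ and $p_v$ denote the one-dimensional marginals. We make three assumptions.

- **(A1)** For each infinite variable, $\theta_v(a)\sim c_va^{-1/\beta_v}$ with $0<\beta_v<1$.
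- **(A2)** The ratio $g(x)=\theta(x)/\prod_v\theta_v(x_v)$ extends to a continuous, strictly positive function when each infinite state space is compactified by a point $\infty$.
- **(A3)** The ratio $p(x)/\prod_vp_v(x_v)$ is bounded away from $0$ and $\infty$. For each infinite variable, $L_v(a):=\log(1/p_v(a))\sim\lambda_va^{\kappa_v}(\log a)^{k_v}$, with $\lambda_v>0$ and $\kappa_v,k_v\ge0$.

These assumptions pass to marginals. Assumption (A3) covers power-law, geometric and Poisson base measures, and it forces $\kappa_v+k_v>0$. Define

$$\gamma_v=(1+\kappa_v)\beta_v,\qquad \nu_v(t)=\sum_{a:\ t\theta_v(a)\ge1}L_v(a)\sim Ct^{\gamma_v}(\log t)^{k_v}.$$

For finite variables we set $\beta_v=\gamma_v=0$. We call $v$ *light* if $\gamma_v<1$, *critical* if $\gamma_v=1$ and $k_v=0$, and *heavy* otherwise. The series $\sum_a\theta_v(a)L_v(a)$ converges exactly when $\gamma_v<1$. Thus the cross-entropy $-\sum_x\theta(x)\log p(x)$ is finite exactly when all variables are light.

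**Proposition 1:** *Assume (A1)–(A3) and $n\ge2$.*

*(a) Every heavy variable is isolated with posterior probability tending to one.*

*(b) If no variable is critical, the posterior concentrates on graphs that consist of the isolated heavy variables and an inclusion-minimal I-map of the marginal distribution of the light variables.*

*(c) If $v$ is not light, there is a distribution with the same one-dimensional marginals that satisfies (A2), has a single edge at $v$ as its perfect map, and under which $v$ is isolated with posterior probability tending to one.*

*Consequently, for given marginals and given $p$, the posterior concentrates on the true equivalence class for every $\theta$ that satisfies (A2) and has a perfect map if and only if the cross-entropy is finite.*

We first identify the penalty that the prior imposes, and then derive Proposition 1 in Section 3.3.

### 3.2 The Complexity Penalty

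For an infinite variable $u\in T$, let $K_T(a)$ count the observed configurations of $X_T$ with $X_u=a$. Define

$$U_{u,T}=\sum_aL_u(a)\,(K_T(a)-1)^+ ,$$

and let $U_{u,T}=0$ if $u\notin T$. Each summand increases with $T$. Hence $U_u(m)\ge0$, and $U_u(m)=0$ if $u$ is isolated.

By (A3), $\log(1/p(x_T))$ differs by $O(1)$ from the sum of $L_u(x_u)$ over the infinite $u\in T$. Moreover $K_T=O_P(R_T)$. Each $u$ belongs to one more of the sets $\Pi_i\cup\{i\}$ than of the sets $\Pi_i$, so subtracting $1$ from each positive $K_T(a)$ shifts all scores equally. Lemma 1 therefore gives

$$\log p(D|m)=c(D)+\ell(m)-\sum_uU_u(m)+O_P(R_V), \tag{4}$$

$$\Delta F=\Delta\ell-\sum_{u\in S}\Delta U_u+O_P(R_S), \tag{5}$$

where the sums run over infinite variables and $c(D)$ does not depend on $m$.

The Tsallis entropy [21] of a probability vector $q$ is $H_\delta(q)=(\sum_bq_b^\delta-1)/(1-\delta)$, with $H_1$ the Shannon entropy. It satisfies

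$$H_\delta(q\otimes q')-H_\delta(q)-H_\delta(q')=(1-\delta)H_\delta(q)H_\delta(q'). \tag{6}$$

Let $H^u_T=H_{\gamma_u}\big(\theta(X_{T\setminus u}\mid X_u=\infty)\big)$ if $u\in T$, and $H^u_T=0$ otherwise.

**Proposition 2:** *Assume (A1)–(A3). Let $u$ be infinite, with $\gamma_u<2$ and $\beta_v<\gamma_u$ for all $v\ne u$. Then $U_u(m)/\nu_u(N)\to\Gamma(2-\gamma_u)H^u(m)$. If $u$ is the only infinite variable, then*

$$\log p(D|m)=c(D)+\hat\ell(m)-\big[\Gamma(2-\gamma_u)H^u(m)+o_P(1)\big]\,\nu_u(N), \tag{7}$$

*where $\hat\ell(m)$ is the maximized log likelihood.*

Eq. 7 takes the place of BIC. At order zero, the Tsallis entropy counts free parameters. By Eq. 6, it charges for a superfluous edge only when its order is below one. The order-two entropy was noticed in [18] for large $\alpha$, whereas here the order is set by the tails.

The derivation uses three lemmas. They are weighted and multivariate forms of the occupancy estimates in [10, 6].

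**Lemma 2:** *Assume (A1), (A3), and that $g$ is bounded away from $0$ and $\infty$. Let $T$ contain an infinite variable. Consider $\sum_{x_T}\phi(N\theta(x_T))$, either unweighted or with weights $L_u(x_u)$ for one infinite $u\in T$. Give the weighted variable the index $\gamma_u$, and every other variable $v$ the index $\beta_v$. Let $\delta$ be the largest index, attained by $J$ variables. Let $k=k_u$ if the weighted variable attains it, and $k=0$ otherwise. If*

$$c\,1_{y\ge M}\le\phi(y)\le C\min(y^{\delta-\eta},y^{\delta+\eta})$$

*for some $\eta>0$, then the sum is of exact order $N^\delta(\log N)^{J-1+k}$.*

*Proof.* Let shell $j$ of variable $v$ contain the states with $2^{-j-1}<\theta_v(a)\le2^{-j}$. For large $j$, its total weight has order $2^{\gamma_uj}j^{k_u}$ for the weighted variable, and $2^{\beta_vj}$ for any other infinite variable. By convolution, the configurations whose shell numbers add up to $j$ have total weight of order $2^{\delta j}j^{J-1+k}$. Each of them has probability of order $2^{-j}$. The sum is thus at most

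$$CN^\delta\sum_j(1+j)^{J-1+k}\,2^{-\eta|j-\log_2N|},$$

which has the stated order. A single $j=\log_2N-O(1)$ gives the lower bound. ∎

In particular, $R_V=o(N)$. Next, define

$$f_q(y)=\sum_b(1-e^{-q_by})-(1-e^{-y}),\qquad \bar U_{u,T}=\sum_aL_u(a)\,f_{\theta(X_{T\setminus u}|a)}(N\theta_u(a)),$$

with $\bar U_{u,T}=0$ if $u\notin T$. The function $f_q$ is 1-Lipschitz, and $0\le f_q(y)\le\min(y,y^2/2)$.

**Lemma 3:** *Assume (A1), (A3) and $\gamma_u<2$. Then $U_{u,T}=\bar U_{u,T}+o_P(\bar U_{u,T}+N^{\gamma_u})$.*

*Proof.* We drop the subscript $u$ and split the states at $a_0=N^{\beta+\eta}$, with $\eta>0$ small. Since $(K_T(a)-1)^+\le\binom{N_a}2$, the states $a>a_0$ contribute at most

$$N^2\sum_{a>a_0}L(a)\theta(a)^2=N^{\gamma-\eta(2-\gamma)/\beta+o(1)}=o(N^\gamma)$$

to both $EU_T$ and $\bar U_T$.

Let $U'$ be the part of $U_T$ with $a\le a_0$, and let $L^*=\max_{a\le a_0}L(a)=N^{\kappa(\beta+\eta)+o(1)}$. We have $0\le e^{-Ns}-(1-s)^N\le Ns^2e^{-Ns}\le s$. Hence $EU'$ is within $L^*$ of the corresponding part of $\bar U_T$.

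Now $U'$ is a difference of two weighted sums of occupancy indicators, one for the table of $X_T$ and one for that of $X_u$. Indicators within a table are negatively correlated, so

$$\operatorname{Var}U'\le2L^*EU'+4a_0(L^*)^2 .$$

For small $\eta$, we have $L^*=o(N^\gamma)$ and $a_0(L^*)^2=o(N^{2\gamma})$. Chebyshev's inequality applies. ∎

**Lemma 4:** *Assume (A1)–(A3). Let $v$ be infinite, and let $(\omega,\delta)$ be $(L_v,\gamma_v)$ or $(1,\beta_v)$, with $\delta<2$. Put $\nu(t)=\sum_{t\theta_v(a)\ge1}\omega(a)$. Let $T,T'$ be disjoint subsets of $V\setminus v$, with $\beta_w<\delta$ for all $w\in T$. Then, as $t\to\infty$ and uniformly over the states $z$ of $X_{T'}$,*

$$\frac1{\nu(t)}\sum_a\omega(a)f_{\theta(X_T|z,a)}\big(t\theta(a|z)\big)\to G_z^\delta\,\Gamma(2-\delta)\,H_\delta\big(\theta(X_T|z,\infty)\big),$$

*where $G_z=\lim_{a\to\infty}\theta(a|z)/\theta_v(a)$ is bounded away from $0$ and $\infty$.*

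*Proof.* Let $\mu_t$ place mass $\omega(a)/\nu(t)$ at $y=t\theta_v(a)$. Then $\mu_t[y,\infty)=\nu(t/y)/\nu(t)$ converges to $y^{-\delta}$ and is at most $Cy^{-\delta}\log^{k_v}(e+1/y)$.

Choose $\sigma\in(0,\min(\delta,1))$ larger than all $\beta_w$, $w\in T$. By (A2), $\theta(x_T|z,a)\le C\prod_w\theta_w(x_w)$, and the $\sigma$-th powers of these bounds are summable. The values of $f$ in the sum are therefore at most $C\min(y^2,y^\sigma)$. Hence the range $y\notin[1/M,M]$ contributes uniformly little for large $M$.

On $[1/M,M]$ we have $a\to\infty$. By uniform continuity in (A2), the values of $f$ converge uniformly to $f_q(G_zy)$, where $q=\theta(X_T|z,\infty)$. These functions share a Lipschitz constant, so their integrals converge uniformly in $z$. The limit is

$$\int_0^\infty f_q(G_zy)\,\delta y^{-\delta-1}dy=G_z^\delta\sum_bq_b\int_0^\infty(e^{-q_by}-e^{-y})\,y^{-\delta}dy .$$

The last integral equals $\Gamma(2-\delta)\int_{q_b}^1s^{\delta-2}ds$, which gives the claim. ∎

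The first statement of Proposition 2 follows from Lemma 3 and from Lemma 4 with $T'=\emptyset$. If $u$ is the only infinite variable, Lemma 2 gives $R_V=O(N^{\beta_u})=o(\nu_u(N))$. Eq. 3 gives $\hat\ell(m)-\ell(m)=O_P(R_V)$. Eq. 7 now follows from Eq. 4. ∎

### 3.3 Missing and Superfluous Edges

We now derive Proposition 1. Any number of variables may be infinite, and their indices may coincide.

**Parts (a) and (c).** Let $v$ be a variable that is not light, with a neighbor $w$ in $m$. Let $z$ be the configuration of $X_{V\setminus v}$ with all entries $1$, and let $z'$ differ from it only by $z'_w=2$. If both $(a,z)$ and $(a,z')$ are observed, state $a$ contributes at least $L_v(a)$ to $U_v(m)$, for either orientation of the edge. Thus

$$U_v(m)\ge\sum_{a:\,N\theta_v(a)\ge M}L_v(a)\big(1_{N_{a,z}>0}+1_{N_{a,z'}>0}-1\big).$$

Choose $M$ so that each indicator has mean at least $3/4$. This choice depends only on the marginals and on a lower bound for $g$. The right side has mean at least $\nu_v(N/M)/2$. Its variance is at most the sum of $L_v(a)^2$ over the same states, which is $o(\nu_v(N/M)^2)$. So $U_v(m)\ge\nu_v(N/M)/4$ with probability tending to one.

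All entropies are finite by (A1), so $\ell(m)/N\to-\sum_iH(X_i|\Pi_i)$. Let $m_0$ be the empty graph, and $I=\sum_x\theta(x)\log g(x)<\infty$. By Eq. 4, with probability tending to one,

$$\log\frac{p(D|m)}{p(D|m_0)}\le N\big(I+o_P(1)\big)-\tfrac14\nu_v(N/M). \tag{8}$$

If $v$ is heavy, then $\nu_v(N/M)/N\to\infty$, which proves (a).

For (c), fix any $w\neq v$ and take

$$g(x)=1+\varepsilon\,(1_{x_v=1}-\theta_v(1))(1_{x_w=1}-\theta_w(1)),\qquad 0<\varepsilon\le1/2 .$$

This preserves the marginals, and the single edge between $v$ and $w$ is a perfect map. Since $g\ge1/2$, the constant $M$ does not depend on $\varepsilon$, and $\nu_v(N/M)/N$ is eventually bounded below. As $I\le\varepsilon^2$, the bound in Eq. 8 tends to $-\infty$ for small $\varepsilon$.

**Part (b).** Isolated variables contribute the same factor to all graphs in which they are isolated. By (a), we may therefore pass to the marginal and assume that all variables are light. Put

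$$w_{u,T}=\sum_{x_T}L_u(x_u)\big(1-e^{-N\theta(x_T)}\big),\qquad\text{so that}\quad \bar U_{u,T}=w_{u,T}-w_{u,\{u\}}\quad(u\in T).$$

Lemmas 2 and 3 give $U_u(m)=o_P(N)$. The sum $\sum_iH(X_i|\Pi_i)$ is minimal exactly for I-maps. By Eq. 4, the posterior concentrates on I-maps.

The main step is to show that

$$A\perp B\mid\Pi\quad\Longrightarrow\quad\Delta F\to-\infty. \tag{9}$$

If all variables in $S$ are finite, this is the classical expansion $\Delta F=-\frac d2\log N+O_P(1)$, where $d>0$ is the number of added parameters [7]. Otherwise we claim that, for every infinite $u\in S$ and all large $N$,

$$\Delta\bar U_u\ge c\,w_{u,S}. \tag{10}$$

This implies Eq. 9. Indeed, $\Delta\ell=0$ by conditional independence, and $\Delta U_u=\Delta\bar U_u+o_P(w_{u,S})$ by Lemma 3. Lemma 2 gives $R_S=o(w_{u,S})$ for a variable $u$ with largest $\beta_u$, because $\kappa_u+k_u>0$. It remains to apply Eq. 5.

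To prove Eq. 10, let $\delta<1$ be the largest index in the sum $w_{u,S}$. For $u\ne B$,

$$w_{u,S}-w_{u,S\setminus B}=\sum_{x}L_u(x_u)\,f_{\theta(B|x)}(N\theta(x)),$$

where $x$ runs over the states of $X_{S\setminus B}$. The conditional probabilities of $B=1$ and $B=2$ are bounded below, so $f_{\theta(B|x)}(y)\ge1/2$ for $y\ge M$. By Lemma 2 the difference is at least $c\,w_{u,S\setminus B}$, and hence

$$w_{u,S}-w_{u,S\setminus B}\ge c'\,w_{u,S}. \tag{11}$$

The same holds with $A$ and $B$ exchanged. There are three cases.

*Case 1: $u\in\{A,B\}$.* Then Eq. 10 is Eq. 11 or its counterpart.

*Case 2: $u\in\Pi$, and $A$ or $B$ attains $\delta$.* Say $\beta_A=\delta$. Lemma 2 gives $w_{u,S\setminus A}=o(w_{u,S})$, and Eq. 11 gives $\Delta\bar U_u\ge c'w_{u,S}-w_{u,S\setminus A}$.

*Case 3: $u\in\Pi$ and $\beta_A,\beta_B<\delta$.* Choose $v\in\Pi$ attaining $\delta$, and write $\pi=(z,a)$ with $a$ the state of $v$. Factor the weight as $L_u(\pi_u)=\omega'(z)\omega(a)$, where $\omega=L_u$ if $v=u$ and $\omega=1$ otherwise. Then $\Delta\bar U_u=\sum_z\omega'(z)h_z(N\theta(z))$, with

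$$h_z(t)=\sum_a\omega(a)\big[f_{\theta(A,B|z,a)}-f_{\theta(A|z,a)}-f_{\theta(B|z,a)}\big]\big(t\theta(a|z)\big).$$

Conditional independence persists at $a=\infty$ by continuity. By Lemma 4 and Eq. 6, uniformly in $z$,

$$\frac{h_z(t)}{\nu(t)}\to G_z^\delta\,\Gamma(2-\delta)(1-\delta)\,H_\delta(\theta(A|z,\infty))\,H_\delta(\theta(B|z,\infty)).$$

By (A2) and $\delta<1$, this limit is bounded below by a positive constant. So $h_z(t)\ge c\nu(t)$ for $t\ge M$. For $t<M$, both $|h_z(t)|$ and $\nu(t)$ are at most $Ct$, since $\sum_a\omega(a)\theta_v(a)<\infty$. Therefore

$$\Delta\bar U_u\ge c\sum_z\omega'(z)\,\nu(N\theta(z))-C\sum_z\omega'(z)\min(1,N\theta(z)).$$

The first sum is at least the total weight of the $\pi$ with $N\theta(\pi)\ge M$, for suitable $M$. By Lemma 2 this has the order of $w_{u,S}$, since neither $A$ nor $B$ attains $\delta$. The second sum omits $v$, which does attain $\delta$. It is thus $o(w_{u,S})$ by Lemma 2, or bounded if no infinite variable remains. This proves Eq. 10.

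Finally, let $m$ be an I-map that is not inclusion-minimal, and let the I-map $m'$ imply strictly more independences. We use Theorem 4 of [2]: if every independence implied by $m$ is implied by $m'$, then $m'$ can be transformed into $m$ by single edge additions and covered edge reversals, with an acyclic graph at every step.

Covered reversals change neither the score nor the implied independences, so at least one step is an addition. Every graph along the way is an I-map. Hence $A\perp B\mid\Pi$ holds at each addition. Eq. 9 gives $p(D|m)/p(D|m')\to0$, which proves (b). ∎

Tuning the scale parameter within a polynomial range does not restore the lost edges if $\gamma_v>1$. By Eq. 1, $|\partial\log p(D|m)/\partial\log\alpha|\le nN$. Over the range $N^{-C}\le\alpha\le N^C$, the bound in Eq. 8 thus changes by only $O(N\log N)$. The variable is isolated for every data-dependent choice of $\alpha$ in this range.

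### 3.4 Base Measure Equal to the True Distribution

One might conclude that errors arise only from a poor choice of $p$. We now take the ideal choice $p=\theta$. The first result shows that continuity in (A2) cannot be replaced by boundedness.

**Proposition 3:** *Let $\theta_Z(a)\propto a^{-1/\beta}$, with $0<\beta<1$. There is a naive Bayes distribution $\theta$ with root $Z$ and finitely many binary leaves such that:*

- *all conditional probabilities of the leaves are bounded away from $0$ and $1$;*
- *the naive Bayes graph is a perfect map;*
- *for $p=\theta$ and every $\alpha$, the posterior probability of its equivalence class tends to zero.*

*Proof.* We adapt the use of blocks of states to produce oscillating occupancy counts (cf. [6]). Take leaves $A_j,B_j$ for $0\le j<J$, where $J\ge2$. Given $Z=a$, each of $A_j,B_j$ equals $1$ with probability $1/2$ if the shell number of $a$ is congruent to $j$ modulo $J$, and with probability $\varepsilon$ otherwise. Shells are defined as in Lemma 2.

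Eq. 5 and Lemmas 2 and 3 apply, as they do not use continuity. For the superfluous edge $A_j\leftarrow B_j$ they give

$$\Delta F=-\sum_aL_Z(a)\,e_{s(a)}(N\theta_Z(a))+o_P(N^\beta\log N). \tag{12}$$

Here $s(a)\in\{1/2,\varepsilon\}$ is the probability just defined, and $e_s=f_{q\otimes q}-2f_q$ with $q=(s,1-s)$. Direct calculation yields

$$e_{1/2}(y)=(1-\zeta)^2(1-2\zeta-\zeta^2),\quad \zeta=e^{-y/4};\qquad e_\varepsilon(y)\le3\min(1,\varepsilon y). \tag{13}$$

In particular, $e_{1/2}\le1$ everywhere, and $e_{1/2}<0$ on $(0,3]$.

Given $N$, let $i=\lceil\log_2N\rceil$ and consider the pair with $j\equiv i \pmod J$. We bound the contributions to the sum in Eq. 12 for large $N$, in units of $N^\beta\log N$.

- On shell $i$ we have $1/4<N\theta_Z(a)\le1$, so it contributes at most $-c$.
- Shells $i+J,i+2J,\dots$ contribute at most $0$.
- Shells $i-J,i-2J,\dots$ contribute at most $C2^{-\beta J}$.
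- All other shells contribute at most $C\varepsilon^\beta$, by Eq. 13 and Lemma 2.

The constants do not depend on $J$ or $\varepsilon$. For large $J$ and small $\varepsilon$, the log Bayes factor of this edge therefore tends to $+\infty$. The favored pair changes with $N$, but the true graph is beaten at every large $N$.

It remains to make the graph a perfect map. We may change the leaf probabilities at $Z=1$, since this alters Eq. 12 by $O(1)$. Any independence not implied by the graph entails $Z\perp A\mid X_T$ or $A\perp B\mid X_T$, for some leaves $A,B$ and a set $T$ of other leaves. The first fails because $\theta(A|Z=a)$ is not constant.

For the second, fix $x_T$. The joint table of $A,B$ is proportional to $P+b\,q_Aq_B^\top$. Here $q_A,q_B$ are the distributions at $Z=1$, and neither the positive matrix $P$ nor $b>0$ depends on them. The determinant is $\det P+b\,q_B^\top\mathrm{adj}(P)\,q_A$. This is a nonconstant polynomial, because $\mathrm{adj}(P)$ has entries of both signs. A generic choice at $Z=1$ makes all these finitely many determinants nonzero. ∎

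With heavier tails, two independent variables suffice, and the posterior *converges* to the wrong graph.

**Proposition 4:** *Let $A$ and $B$ be independent, with common marginal $\theta_1(a)\sim c_1/(a\log^{1+\tau}a)$, where $0<\tau<1$. Let $p=\theta$. For every $\alpha$, the log Bayes factor of the edge between them satisfies*

$$\frac{\Delta F}{N(\log N)^{1-2\tau}}\to-\Big(\frac{c_1}\tau\Big)^2\psi(\tau),\qquad \psi(\tau)=2\tau\int_0^{1/2}\frac{(1-y)^{-\tau}-1}{y^{1+\tau}}\,dy+4^\tau-2^{1+\tau}.$$

*The posterior probability of an edge tends to one if $\tau<1/2$, and to zero if $\tau>1/2$.*

*Proof.* Write $t=\log N$. Let $Y=-\log\theta_1(A)$, $Y'=-\log\theta_1(B)$ and $\bar F(s)=P(Y>s)$. The number of states with $\theta_1(a)\ge e^{-s}$ is asymptotic to $c_1e^ss^{-1-\tau}$. Hence

$$\bar F(s)\sim(c_1/\tau)s^{-\tau},\qquad P(s<Y\le s+1)=O(s^{-1-\tau}). \tag{14}$$

We first reduce $\Delta F$ to the effective degrees of freedom. Since $p=\theta$, Eq. 2 becomes

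$$F_T=N\log N-N+\ell_T-K_Tt+\sum_{N_x>0}\Big[N_x\log\frac{N_x}{y_x}+\log y_x\Big]+O\Big(\sum_x\log(1+N_x)\Big).$$

If $y_x\le1$, the bracket lies between $0$ and $N_x(N_x-1)(1+\log(1/y_x))$, whose mean is at most $y_x$. If $y_x>1$, then $N_x\log(N_x/y_x)-(N_x-y_x)$ is nonnegative and has mean at most $1$, by Eq. 3. The sum of $N_x-y_x$ over these cells is $O_P(\sqrt N)$. The last two terms of the display are thus $O_P(\sqrt N+\sum_x\log(1+y_x))$.

Since $\log(1+y)\le\min(y,\sqrt y)$, splitting the cells at $\theta(x)=N^{-1/2}$ gives

$$\sum_x\log(1+y_x)\le N\,P(Y+Y'>t/2)+N^{3/4}=O(Nt^{-\tau}).$$

As $\Delta\ell=0$, we obtain

$$\Delta F=-t\,\Delta K+O_P(Nt^{-\tau}). \tag{15}$$

Next we compute $\Delta K$. Let $\xi$ have distribution function $e^r(1-\exp(-e^{-r}))$, so that $P(|\xi|>r)\le2e^{-r}$. Then $\sum_a(1-e^{-N\theta_1(a)})=N\,E\bar F(t+\xi)$. The same identity holds for pairs, with $Y+Y'$ in place of $Y$. These sums are within $1$ of the corresponding $EK_T$, and $\operatorname{Var}K_T\le N$. Therefore

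$$\Delta K=N\,E\,Q(t+\xi)+O_P(\sqrt N),\qquad Q(s)=P(Y+Y'>s)-2\bar F(s).$$

Second-order tails such as $Q$, including the special role of the index $1/2$, are known from [15]. We give the short argument for our discrete case. Splitting according to whether $Y$ or $Y'$ is at most $s/2$,

$$Q(s)=2E\big[\bar F(s-Y)-\bar F(s);\ Y\le s/2\big]+\bar F(s/2)^2-2\bar F(s)\bar F(s/2).$$

By Eq. 14, the range $Y\le\eta s$ contributes at most $Cs^{-1-\tau}E[1+Y;\,Y\le\eta s]$, which is at most $C\eta^{1-\tau}s^{-2\tau}$ for large $s$. On the remaining range we use the locally uniform convergence $\bar F(sy)/\bar F(s)\to y^{-\tau}$. Letting $\eta\to0$ gives $Q(s)/\bar F(s)^2\to\psi(\tau)$.

Since $Q$ is bounded and $P(|\xi|>\sqrt t)=o(t^{-2})$, it follows that $\Delta K/(N\bar F(t)^2)\to\psi(\tau)$. The stated limit follows from Eq. 15, because $t^{-\tau}=o(t^{1-2\tau})$.

Both the integral term of $\psi$ and $4^\tau-2^{1+\tau}$ increase strictly with $\tau$. At $\tau=1/2$ the integrand has the antiderivative $2(1-\sqrt{1-y})/\sqrt y$. Hence $\psi(1/2)=(2\sqrt2-2)+2-2\sqrt2=0$. ∎

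The negative effective degrees of freedom anticipated in [19] thus persist as $N\to\infty$ when $\tau<1/2$, but not when $1/2<\tau<1$. Our expansion does not decide the case $\tau=1/2$.

## 4 Example

Let $Z$ follow Zipf's law, $\theta_Z(a)\sim ca^{-s}$ with $s>1$, and let the other variables be finite. Suppose that (A2) holds, that $\theta$ has a perfect map, and that $p$ is a product. Proposition 1 gives the following.

| Base measure of $Z$ | $\gamma_Z$ | Structure recovered | Critical | $Z$ isolated |
|---|---|---|---|---|
| power law | $1/s$ | all $s$ | – | – |
| geometric | $2/s$ | $s>2$ | $s=2$ | $s<2$ |
| Poisson | $2/s$ | $s>2$ | – | $s\le2$ |
| discretized Gaussian | $3/s$ | $s>3$ | $s=3$ | $s<3$ |

In the last column, the remaining variables are modeled as if $Z$ had never been observed.

In the critical case, the prior competes with the likelihood at order $N$. Let $\theta_Z(a)=1/(a(a+1))$ and $p_Z(a)\propto e^{-\lambda a}$, so that $\nu_Z(N)\sim\lambda N/2$. Let $A$ be binary, with limiting distribution $q=\theta(A|Z=\infty)$. For the edge between $Z$ and $A$, Eq. 7 gives

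$$\frac{\Delta F}N\to I(Z;A)-\frac\lambda2H_1(q).$$

A mutual information below $\lambda H_1(q)/2$ thus remains undetected as $N\to\infty$.

Finally, consider the random typing model [13], with 26 letters and a space. Each of the $26^j$ words of length $j\ge0$ has probability $27^{-j-1}$. This is a power law up to constant factors, so (A1) narrowly fails. Let $A,B$ be conditionally independent coins given the word $Z$, fair for all but finitely many words, and let $p=\theta$.

The proof of Lemma 3 and the upper bound of Lemma 2 use (A1) only up to constant factors, so Eq. 12 holds with $\beta=\log26/\log27$. Along $N=y\cdot27^j$, the ratio $\Delta F/(N^\beta\log N)$ for the superfluous edge $A\leftarrow B$ converges to a negative multiple of

$$\Phi(y)=\sum_{k\in\mathbb Z}26^{-k}e_{1/2}(27^ky).$$

Eq. 13 gives $\Phi(2)\le e_{1/2}(2)+1/25<-0.04$. It also gives $e_{1/2}(y)\ge-y^2/8$, whence $\Phi(12)\ge e_{1/2}(12)-18\cdot26/703>0.14$. The Bayes factor therefore tends to infinity along $N=2\cdot27^j$ and to zero along $N=12\cdot27^j$, although the prior is centered exactly at the truth.
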